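# Why Teams Mix: Sorting under Continuous Positive Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the team assignment model of Boerma, Tsyvinski and Zimin, with at least two workers per firm, without their monotonicity condition on the distributions. We prove three results for all densities that are continuous and positive on $(0,1)$. First, every optimal assignment is concentrated on countably many mixed sets and countably many countermonotonic sets. Second, both kinds always occur, and a positive mass of teams shares the largest output loss. Third, some optimal assignment fills an open piece of the surface of largest loss. As a consequence, equilibrium determines the between-firm variance of earnings but, when wages are positive, never that of log earnings.

**JEL Codes:** C78, D31, J31.

## 1 Introduction

When workers are substitutes, must some teams mix? Can optimal sorting take a form other than mixing or countermonotonicity? Does equilibrium determine how earnings inequality divides within and between firms? We answer these questions in the model of Boerma, Tsyvinski and Zimin (2023, henceforth BTZ), in which each firm hires $m\ge2$ workers and a team's output loss is the product of its members' types.

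BTZ solve this model when $xf(x)$ is nondecreasing for every type density $f$. Their solution has one mixed set, on which the loss is constant, and $m+1$ countermonotonic curves. The condition excludes every density that vanishes at $x=1$. It thus excludes the four Beta distributions reported in their calibration, whose second parameters are 2.85, 1.48, 2.83 and 1.63. This leaves open whether the two regions are a property of the technology or of a special class of distributions.

We show that they are a property of the technology. Suppose only that the densities are continuous and positive on $(0,1)$. Our first result is that no third pattern exists: every optimal assignment is concentrated on countably many mixed and countermonotonic sets. Finitely many need not suffice, even for smooth densities.

Our second result is that both patterns always appear. The distribution of losses has an atom at its maximum, and all $m+1$ directions of countermonotonicity occur in every range of smaller losses. The atom survives jumps in the densities by any factor below $m^2$, and can disappear at a jump by the factor $m^2$.

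Our third result is that some optimal assignment has a part of dimension $m$. The optimal assignment is therefore never unique, and the multiplicity affects the moment that BTZ take to the data. At fixed positive equilibrium wages, the between-firm variance of log earnings ranges over an interval of positive length.

We have no candidate solution to verify, so we work directly with an unknown dual solution. Our tool is a crossing inequality. Consider the intervals of types whose equilibrium loss exceeds a given level. The density of log types, summed over their right endpoints, is at least $m^2$ times its sum over their left endpoints. Short intervals work against this inequality, so the intervals can be neither too numerous nor all short.

**Related Literature.** With one worker per firm, the solution is the negative sorting of Becker (1973). Ahlin (2017) and Chade and Eeckhout (2018) give partial characterizations for larger groups. The solution of BTZ builds on work on sums of dependent risks with monotone densities (Wang and Wang, 2011, 2016; Bernard, Jiang and Wang, 2014; Jakobsons, Han and Wang, 2016). That literature, surveyed by Wang (2015), establishes mixing for particular classes of distributions. We impose no shape restriction, and in exchange obtain the structure of the solution rather than a formula.

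The closest mathematical work is by Gladkov and Zimin (2020). For three uniform marginals and the product cost, they construct a solution with a two-dimensional part and show that the primal solution is not unique while the dual is. The factor $m^2=4$ is visible in their calculations. Pass (2012) bounds the dimension of optimal plans, by $m$ in our setting, and attains the bound for suitably chosen marginals. We show that the bound is attained for all continuous positive densities. Absolute continuity alone need not produce multiplicity: for a related quadratic cost, Gerolin, Kausamo and Rajala (2019) construct a density with a unique symmetric minimizer.

Kolotilin and Wolitzky (2026) obtain alternating segregation and compression, and an indeterminate assignment of individual workers, when firms hire a continuum of workers. Feasibility then reduces to a majorization constraint, which is not sufficient for finite teams. Finally, the idea of integrating a second-order optimality condition against the marginals is familiar from the "five gradients" inequality for two marginals (De Philippis, Mészáros, Santambrogio and Velichkov, 2016). We apply it one loss level at a time, and the additional marginals supply the factor $m^2$.

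## 2 Model

### 2.1 Environment

**Agents.** There are $m\ge2$ groups of workers and one group of firms, each of mass one. Let $n=m+1$. A worker's type $x_i\in[0,1]$ is the probability of failing to solve a problem. A firm's type $x_n=z\in[0,1]$ is the value of its project. Group $i$ has distribution $\mu_i$ with a Borel density $f_i$. The worker distributions may coincide, as in BTZ, or differ.

**Assumption A.** For each $i$, every point of $(0,1)$ has a neighborhood on which $\sup f_i<m^2\inf f_i$.

Assumption A implies that the densities are positive on $(0,1)$. It holds whenever they are continuous and positive there, and so for all Beta distributions. It places no restriction at the endpoints.

**Technology.** A team $x=(x_1,\dots,x_n)$ produces $z-\ell(x)$, where $\ell(x)=x_1\cdots x_n$ is its loss.

**Assignment.** An assignment is a probability measure $\pi$ on $[0,1]^n$ with marginals $\mu=(\mu_1,\dots,\mu_n)$.

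### 2.2 Assignment Problem

**Primal Problem.** An optimal assignment attains
$$V(\mu)=\min_\pi\int\ell\,d\pi .$$

**Dual Problem.** By Kellerer (1984),
$$V(\mu)=\max\Big\{\sum_i\int\psi_i\,d\mu_i:\ \sum_i\psi_i(x_i)\le\ell(x)\text{ for all }x\Big\},$$
and the maximum is attained by continuous functions (see also BTZ, Appendix A.6). Dual solutions are taken to be continuous throughout. Wages are $w_i=-\psi_i$ and firm values are $v(z)=z-\psi_n(z)$.

A team is *stable* if the dual constraint binds at it. An assignment is optimal if and only if it is concentrated on stable teams. Any optimal assignment and any dual solution together form an equilibrium (BTZ, Appendix A.1).

**Definition 1.** A set of teams is *mixed* if $\ell$ is constant on it. It is *countermonotonic in $k$* if any two of its teams can be labeled $x,x'$ so that $x_k\le x'_k$ and $x_j\ge x'_j$ for all $j\ne k$.

A countermonotonic set has dimension at most one, since $x\mapsto x_k-\sum_{j\ne k}x_j$ preserves $\ell^1$ distances on it. Its closure is also countermonotonic.

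**Logarithms.** We write $u_i=\log x_i$ for log types and $S(u)=\sum_iu_i$ for the log loss. The density of $u_i$ on $(-\infty,0)$ is $p_i(u)=e^uf_i(e^u)$. We use the same symbols for measures in the two coordinate systems.

## 3 Intuition for the Main Results

This section is informal. An agent's marginal product is the product of the teammates' types. Equilibrium prices therefore reveal the loss of the team that each type joins. Write $g_i(u_i)$ for its logarithm.

Take a stable team and change its members' log types by small amounts $\xi_i$ that sum to zero. The loss is unchanged, so stability requires $\sum_ig_i'\xi_i^2\le0$. At most one slope can be positive. If $g_k'>0$, choose $\xi_k=m$ and set all other changes to $-1$. This gives
$$\sum_{j\ne k}|g_j'|\ge m^2g_k' .$$

Now add this inequality over the teams with log loss near $s$. The mass of agents near a solution of $g_i(u)=s$ is proportional to $p_i(u)/|g_i'(u)|$, so the slopes cancel. What remains is that the total density where the schedules fall through $s$ is at least $m^2$ times the total density where they rise through $s$.

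Suppose the schedules peaked at isolated points. Just below the top, each would rise and fall within a short distance, at nearly equal densities. This is impossible when $m^2>1$. The schedules must therefore have a flat top, and a flat top is a mixed set.

## 4 Main Results

All proofs are in the Appendix.

### 4.1 Dual Problem

We first record the properties of prices. Let $\psi_i'$ denote the left derivative, and define
$$\phi_i(u)=\psi_i(e^u),\qquad g_i(u)=u+\log\psi_i'(e^u),\qquad u<0 .$$
Thus $\phi_i'=e^{g_i}$ almost everywhere. We call $g_i$ the *loss schedule*.

**Lemma 1.** *Suppose the densities are positive on $(0,1)$. The dual solution is unique up to additive constants, and each $\psi_i$ is concave, nondecreasing and 1-Lipschitz. Moreover:*

1. *$g_i$ is finite and left-continuous, $g_i(u)-u$ is nonpositive and nonincreasing, and $g_i\to-\infty$ at both ends of $(-\infty,0)$.*
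2. *A stable team with $x_i\in(0,1)$ has positive loss, and $g_i(u_i+)\le S(u)\le g_i(u_i)$.*
3. *Under every optimal assignment, $S=g_i(u_i)$ almost surely for all $i$. Hence all optimal assignments give $S$ the same law $\gamma$. Each $g_i$ has maximum $s^*<0$, the top of the support of $\gamma$.*

Let $\mathcal C=e^{s^*}$ be the largest equilibrium loss.

**Proposition 1** (Crossing Inequality). *Suppose the densities are positive on $(0,1)$. For almost every $s<s^*$, each set $\{g_i>s\}$ is, up to a null set, a nonempty finite union of intervals $(l,r)$ whose closures are disjoint compact subsets of $(-\infty,0)$. At each left endpoint, $g_i(l)=s$ and $g_i'(l)>0$. Summing over all groups and their intervals,*
$$\sum_i\sum_{(l,r)}p_i(r)\ \ge\ m^2\sum_i\sum_{(l,r)}p_i(l).\tag{1}$$

We call such levels $s$ *regular*.

### 4.2 Planning Problem

**Theorem 1** (Only Two Patterns). *Under Assumption A, there are countably many mixed sets and countably many countermonotonic sets whose union carries every optimal assignment. Under any optimal assignment, almost every team $x$ falls into one of two cases.*

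1. *Its loss $c$ is an atom of the loss distribution. Then each $\psi_i$ equals a constant plus $c\log(\cdot)$ near $x_i$, and the stable teams near $x$ are exactly those with loss $c$.*
2. *Its loss is not an atom. Then $x$ lies in one of the countermonotonic sets, and each of its members belongs to only finitely many stable teams.*

In the first case wages are locally logarithmic, and the firm is indifferent among all nearby worker teams of the same quality. In the second case the firm has finitely many best choices.

**Theorem 2** (Both Patterns Occur). *Under Assumption A, the loss distribution has support $[0,\mathcal C]$, and every optimal assignment has the following properties.*

1. *A positive mass of teams has loss exactly $\mathcal C$. If the densities are continuous on $(0,1)$, there are a group $i$ and types $0<a<b<1$ with*
$$bf_i(b)\ge m^2\,af_i(a)$$
*such that every stable team with $x_i\in(a,b)$ has loss $\mathcal C$.*
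2. *For every $k$ and every Borel set $B\subset(0,\mathcal C)$ of positive Lebesgue measure, a positive mass of teams has a loss in $B$ that is not an atom and lies in the sets of Theorem 1 that are countermonotonic in $k$.*

Theorem 2 leaves open whether the teams with loss $\mathcal C$ can be spread over a surface. Market clearing might force them onto curves. The next result rules this out.

**Theorem 3** (Diffuse Mixing). *Under Assumption A, some optimal assignment dominates a positive multiple of surface measure on a nonempty relatively open subset of $\{x\in(0,1)^n:\ell(x)=\mathcal C\}$.*

The proof smooths a small piece of an optimal assignment along the surface of loss $\mathcal C$. This disturbs the marginals, which must be restored at no cost. The crossing inequality shows that all nearby economies have a flat top of uniform size. On a flat top, prices are affine in log types, so smoothing has zero price. A minimax argument then selects a smoothing that can be offset for free.

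### 4.3 Team Size and Sharpness

Mixing becomes the dominant pattern in large teams.

**Proposition 2.** *Fix one distribution for all workers and one for firms. Suppose each has a continuous positive density $f$ on $(0,1)$, with $xf(x)$ of bounded variation and $\log x$ integrable. As $m\to\infty$, the mass of the largest atom of the loss distribution tends to one.*

The hypotheses hold for Beta distributions with second parameter at least one. The next result shows that neither the constant in Assumption A nor the countability in Theorem 1 can be improved.

**Proposition 3.** *For every $m\ge2$, there are economies with $n$ identical distributions of each of the following kinds.*

1. *The density is positive and continuous on $(0,1)$ except for one jump by the factor $m^2$, and the loss distribution has no atom.*
2. *The density is smooth and positive on $[0,1]$, and some optimal assignment is not carried by finitely many mixed and countermonotonic sets.*

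## 5 Earnings Dispersion

BTZ calibrate their model to the division of the variance of log earnings within and between firms. They note that their theorem does not establish uniqueness of the assignment. Wages fix the total variance, but its division also depends on who works with whom.

**Theorem 4.** *Under Assumption A, fix a dual solution with wages positive on $[0,1]$. The between-firm variance of earnings,*
$$\operatorname{Var}_\pi\Big(\frac1m\sum_{i\le m}w_i(x_i)\Big),$$
*is the same for all optimal assignments $\pi$. The between-firm variance of log earnings,*
$$\operatorname{Var}_\pi\Big(\frac1m\sum_{i\le m}\log w_i(x_i)\Big),$$
*ranges over a compact interval of positive length.*

A firm's type determines its wage bill, but not how the bill is divided among its workers. For every Beta parameterization, the model's between-firm share of log earnings variance therefore depends on which equilibrium is selected. We do not compute the width of the interval, and it may be small in a given calibration.

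## 6 Conclusion

With two or more workers per firm and continuous positive densities, optimal sorting in the BTZ model consists of mixing and countermonotonicity, always contains both, and is never unique.

## Appendix A: Proofs

### A.1 Lemma 1

The stable teams form a compact set. Its $i$-th projection is closed and has full $\mu_i$-measure, so it equals $[0,1]$. Hence
$$\psi_i(x_i)=\min_{x_{-i}}\Big\{x_i\prod_{j\ne i}x_j-\sum_{j\ne i}\psi_j(x_j)\Big\}.\tag{A.1}$$
This is a minimum of affine functions with slopes in $[0,1]$, so $\psi_i$ is concave, nondecreasing and 1-Lipschitz. At a stable team, $\prod_{j\ne i}x_j$ is a supergradient of $\psi_i$ at $x_i$.

Fix one optimal assignment. Every dual solution satisfies $\psi_i'(x_i)=\prod_{j\ne i}x_j$ almost surely. Since $f_i>0$, this determines $\psi_i'$ almost everywhere, which proves uniqueness up to constants.

The product $\prod_{j\ne i}x_j$ is almost surely positive, and it is below any given positive number with positive probability. As $\psi_i'$ is nonincreasing, it is therefore positive on $(0,1)$ and tends to zero at $1$. This gives part 1. The supergradient property gives part 2.

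Each $g_i$ has countably many discontinuities, so part 2 implies $S=g_i(u_i)$ almost surely. By part 1, $g_i$ is upper semicontinuous and attains a negative maximum. By left-continuity and $p_i>0$, this maximum is its essential supremum under $\mu_i$, which is $s^*$. ∎

### A.2 Crossing Inequality

We use two standard facts about a function $g$ of locally bounded variation on an interval.

*Coarea.* On a compact subinterval, for almost every $s$, the set $\{g>s\}$ agrees up to a null set with a finite union of intervals (Ambrosio, Fusco and Pallara, 2000, Theorem 3.40 and Proposition 3.52).

*Area.* If $E$ is the set where $g$ is differentiable and $h\ge0$ is Borel, then
$$\int_Eh\,|g'|\,du=\int\sum_{u\in E:\,g(u)=s}h(u)\,ds .\tag{A.2}$$
Indeed, $E$ is a countable union of sets on which $g$ is Lipschitz (Federer, 1969, 3.1.8 and 3.2.5). In particular, $g(\{g'=0\})$ is null.

**Step 1: a single team.** Fix an optimal $\pi$. For almost every team $u$, each $g_i$ is differentiable at $u_i$ and $g_i(u_i)=S$. With $d_i=g_i'(u_i)$, integrating $\phi_i'=e^{g_i}$ gives
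$$\phi_i(u_i+t)=\phi_i(u_i)+e^S\big(t+\tfrac12d_it^2\big)+o(t^2).$$
If $\sum_i\xi_i=0$, dual feasibility gives $\sum_i\phi_i(u_i+t\xi_i)\le e^S=\sum_i\phi_i(u_i)$ for small $t$. Hence $\sum_id_i\xi_i^2\le0$.

Taking $\xi=e_i-e_j$ shows that at most one $d_i$ is positive. If $d_k>0$, take $\xi_k=m$ and $\xi_j=-1$ otherwise. In all cases,
$$\sum_id_i^-\ge m^2\sum_id_i^+ .\tag{A.3}$$

**Step 2: aggregation.** Let $U_i(s)$ be the sum of $p_i(u)$ over the points with $g_i(u)=s$ and $g_i'(u)>0$. Define $D_i(s)$ likewise with $g_i'(u)<0$. For a Borel set $B$, formula (A.2) and Lemma 1 give
$$\int_BU_i\,ds=\int\mathbf 1_B(g_i)\,(g_i')^+p_i\,du=\int\mathbf 1_B(S)\,d_i^+\,d\pi .\tag{A.4}$$
The same holds for $D_i$ and $d_i^-$. Since $d_i\le1$, each $U_i$ is integrable. As $B$ is arbitrary, (A.3) yields
$$\sum_iD_i(s)\ge m^2\sum_iU_i(s)\quad\text{for almost every }s.\tag{A.5}$$

**Step 3: endpoints.** By Lemma 1 and the coarea fact, $\{g_i>s\}$ has the stated form for almost every $s<s^*$. Every point counted in $D_i(s)$ is a right endpoint. It remains to show that, for almost every $s$, every left endpoint is counted in $U_i(s)$.

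Let $l$ be a left endpoint. By left-continuity, $g_i\le s$ on some interval $[a,l]$ with $a<l$ rational. Also $g_i(l)\ge g_i(l+)\ge s$, so $g_i(l)=s$. Thus the running maximum $M_a(u)=\sup_{[a,u]}g_i$ satisfies $M_a(l)=s$.

Because $g_i(u)-u$ is nonincreasing, $M_a$ is 1-Lipschitz. It therefore maps the null set where $g_i$ is not differentiable to a null set. Discard these levels for all rational $a$, together with $g_i(\{g_i'=0\})$. At the remaining levels, $g_i'(l)$ exists and is nonzero, hence positive. Now (1) follows from (A.5). ∎

### A.3 Counting Intervals

Let $K\subset(-\infty,0)$ be a compact interval. Assumption A passes to $p_i$ after shrinking the neighborhoods. By compactness, there are $\underline p,\bar p,\delta>0$ and $\kappa<m^2$ such that, for all $i$ and all $u,u'\in K$,
$$\underline p\le p_i(u)\le\bar p,\qquad p_i(u')\le\kappa p_i(u)\ \text{ if }|u-u'|<\delta .\tag{A.6}$$

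**Lemma 2.** *Suppose the densities are positive, (A.6) holds, $s_0<s^*$, and $\{g_i>s_0\}\subset K$ for all $i$. There is an $N$, depending only on $m$, $K$ and the constants in (A.6), such that for every $s\in(s_0,s^*]$ the sets $\{g_i>s\}$ and $\{g_i\ge s\}$ are, up to null sets, unions of at most $N$ intervals. Moreover, $\gamma(\{s^*\})\ge\underline p\,\delta$.*

*Proof.* Take a regular $s>s_0$. At most $n|K|/\delta$ of its intervals have length at least $\delta$. Each contributes at most $\bar p$ to
$$\sum_i\sum_{(l,r)}\big(p_i(r)-m^2p_i(l)\big),$$
which is nonnegative by (1). Each shorter interval contributes at most $-(m^2-\kappa)\underline p$. The total number of intervals is therefore at most
$$N=\frac{n|K|}{\delta}\Big(1+\frac{\bar p}{(m^2-\kappa)\underline p}\Big).$$

For general $s$, take regular levels $s_j\uparrow s$. The indicators of $\{g_i>s_j\}$ converge to that of $\{g_i\ge s\}$. Along a subsequence the number of intervals is constant and their endpoints converge, which proves the claim for $\{g_i\ge s\}$. For $\{g_i>s\}$, use $s_j\downarrow s$. This set is empty if $s=s^*$.

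Finally, at each regular $s>s_0$, inequality (1) provides an interval with $p_i(r)\ge m^2p_i(l)$. Its length is at least $\delta$, so $\gamma((s,\infty))=\mu_i(g_i>s)\ge\underline p\,\delta$. Let $s\uparrow s^*$. ∎

Under Assumption A, Lemma 2 applies to every $s_0<s^*$ with a suitable $K$, by Lemma 1.

### A.4 Theorem 1

Fix $s\le s^*$ and $i$. By Lemma 2, finitely many *cut points* divide $(-\infty,0)$ into open intervals on each of which one of $g_i>s$, $g_i=s$ or $g_i<s$ holds almost everywhere. By left-continuity, the corresponding relation $g_i\ge s$, $g_i=s$ or $g_i\le s$ holds everywhere on that interval.

**Atoms.** The law $\gamma$ has countably many atoms, and each defines a mixed set. Let $s$ be an atom. For almost every team $u$ with $S=s$, each $u_i$ lies in an open interval on which $g_i=s$. There $\phi_i$ is affine with slope $e^s$. For $u'$ near $u$,
$$\sum_i\phi_i(u_i')=e^s\big(1+S(u')-s\big).$$
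This equals $e^{S(u')}$ exactly when $S(u')=s$, which proves case 1.

**Other levels.** Let $T$ consist of the values of the $g_i$ at weak local extrema and their one-sided limits at discontinuities. Each local extreme value is the maximum or minimum over an interval with rational endpoints, so $T$ is countable. By the previous paragraph it contains all atoms. Almost every team whose log loss is not an atom therefore belongs to
$$\Gamma_0=\{u\in(-\infty,0)^n\text{ stable}:\ g_i(u_i)=S(u)\notin T\text{ for all }i\}.$$

Let $s\notin T$. Between consecutive cut points, $g_i>s$ throughout or $g_i<s$ throughout, since a point of equality would be a local extremum. Moreover, $g_i(u+)\le s\le g_i(u)$ can hold only at cut points. By Lemma 1, each coordinate of a stable team with log loss $s$ is then a cut point or zero, so there are finitely many such teams. If $u\in\Gamma_0$, then $g_i$ is continuous at $u_i$, and every stable team containing that member has log loss $S(u)$. This proves the finiteness claim.

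Let $u\in\Gamma_0$. Since $u_i$ is not a local extremum, $g_i-S(u)$ changes sign strictly at $u_i$. Call coordinate $i$ *rising* or *falling* accordingly. At most one coordinate is rising. If $i$ and $j$ both were, then for small $t>0$,
$$\phi_i(u_i+t)+\phi_j(u_j-t)-\phi_i(u_i)-\phi_j(u_j)=\int_0^t\big(e^{g_i(u_i+\tau)}-e^{g_j(u_j-\tau)}\big)d\tau>0 .$$
The perturbed team has the same loss, so this contradicts dual feasibility.

Take an open box $J=\prod_iJ_i$ with rational endpoints and a vector $\epsilon\in\{-1,1\}^n$ with at most one positive entry. Let $\Gamma_{J,\epsilon}$ be the set of $u\in\Gamma_0\cap J$ such that
$$\operatorname{sign}\big(g_i(t)-S(u)\big)=\epsilon_i\operatorname{sign}(t-u_i)\quad\text{for all }i\text{ and all }t\in J_i .$$
These countably many sets cover $\Gamma_0$. For two teams $u,u'$ in the same set, taking $t=u_i'$ gives
$$\operatorname{sign}\big(S(u')-S(u)\big)=\epsilon_i\operatorname{sign}(u_i'-u_i)\quad\text{for all }i.$$
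If every $\epsilon_i=-1$, this forces $u=u'$, so the set is null for every assignment. If $\epsilon_k=1$, the set is countermonotonic in $k$, and so is its closure. None of these sets depends on the optimal assignment. ∎

### A.5 Theorem 2

Lemma 2 gives the atom at $s^*$. Suppose the densities are continuous. Take regular levels $s_j\uparrow s^*$ and, at each, an interval with $p_i(r_j)\ge m^2p_i(l_j)$. Along a subsequence, $i$ is constant and the endpoints converge to $l,r$, with $r-l\ge\delta$ and $p_i(r)\ge m^2p_i(l)$. On $(l,r)$ we have $g_i=s^*$ almost everywhere, and hence everywhere by left-continuity. Part 1 follows from Lemma 1 with $a=e^l$ and $b=e^r$.

For part 2, apply (A.4) to group $k$ and the set $(\log B)\setminus T$. By Proposition 1, $U_k>0$ almost everywhere below $s^*$. Thus a positive mass of teams has log loss in this set and $d_k>0$. Almost all of them lie in $\Gamma_0$ with coordinate $k$ rising, and so in the sets that are countermonotonic in $k$. Part 2 also implies that the loss distribution has support $[0,\mathcal C]$. ∎

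### A.6 Theorem 3

**Step 1: setup.** Choose an optimal $\pi$ that gives positive mass to every open set to which some optimal assignment does. To obtain it, select one optimal assignment for each rational open box that can receive positive mass, and take a convex combination with positive weights.

Let $P_i$ be the interior of $\{g_i=s^*\}$, let $P=\prod_iP_i$, and let $H=\{S=s^*\}$. By Theorems 1 and 2, $\pi(P)>0$. The restriction of $\pi$ to $P$ is concentrated on $H$.

Put $s_0=s^*-1$. Choose $b\in(s^*,0)$ at which every $g_i$ is continuous and
$$g_i(b)-b<s_0 .\tag{A.7}$$
By part 1 of Lemma 1, (A.7) implies $\{g_i>s_0\}\subset K=[s_0,b]$. Fix constants as in (A.6) for this $K$.

**Step 2: perturbed economies.** Let $\mathcal Q_j$ be the set of half-open dyadic cubes $Q$ of side $2^{-j}$ with $\pi(Q)>0$ and $3Q\subset P$. Here $3Q$ is the closed concentric cube of three times the side. The set $\mathcal Q_j$ is finite, and nonempty for large $j$.

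Let $\lambda_j$ be a mean-zero probability measure on the hyperplane $\{S=0\}$, with a continuous surface density supported within distance $2^{-j}$ of the origin. For $Q\in\mathcal Q_j$, set
$$\alpha_Q=\pi|_Q,\qquad\beta_Q=\alpha_Q*\lambda_j .$$
Both measures are concentrated on $H\cap3Q$, and they have the same mass and barycenter. Their marginals have densities that are bounded by $\bar p$ and vanish outside $K$. The measure $\beta_Q$ has a continuous nonzero surface density on $H$.

Let $\Delta_j$ be the simplex of weights $t_Q\ge0$ with $\sum_Qt_Q=1/j$. For $t\in\Delta_j$, let $\mu^t$ be the marginals of the signed measure
$$\pi+\sum_Qt_Q(\alpha_Q-\beta_Q).$$
They have densities that differ from the $p_i$ by at most $\bar p/j$ on $K$ and agree with them elsewhere. For large $j$, they are therefore probability measures with positive densities that satisfy (A.6) with constants independent of $j$ and $t$.

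**Step 3: minimax.** Let $\Psi$ be the set of dual-feasible tuples of 1-Lipschitz functions on $[0,1]$ bounded in absolute value by $m$. It is convex and compact in the uniform norm. It contains a dual solution of each perturbed economy: normalize $\psi_i(0)=0$ for $i\le m$ and use (A.1).

The function $(t,\psi)\mapsto\sum_i\int\psi_i\,d\mu_i^t$ is continuous and affine in each argument. By the minimax theorem (Sion, 1958), it has a saddle point $(t^j,\psi^j)\in\Delta_j\times\Psi$, minimizing in $t$ and maximizing in $\psi$. Thus $\psi^j$ is a dual solution for $\mu^j=\mu^{t^j}$. Comparing $t^j$ with the vertices of $\Delta_j$, and using weak duality for $\mu$, gives
$$V(\mu^j)\le V(\mu)+\frac1j\int\sum_i\phi_i^j(u_i)\,d(\alpha_Q-\beta_Q)\quad\text{for every }Q\in\mathcal Q_j .\tag{A.8}$$

**Step 4: a cube on which prices are affine.** Let $\pi^j$, $g_i^j$ and $s_j^*$ be an optimal assignment, the loss schedules and the top level for $\mu^j$. Along a subsequence, $\psi^j$ converges uniformly and $\pi^j$ converges weakly on $[0,1]^n$ to some $\pi^\infty$. The limits are feasible for $\mu$ and have equal values, so both are optimal.

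By dual uniqueness, the limit of $\psi_i^j$ is $\psi_i$ plus a constant. Supergradients of convergent concave functions converge wherever the limit is differentiable. Hence $g_i^j\to g_i$ at every continuity point of $g_i$. It follows that $\liminf_js_j^*\ge s^*$, and that (A.7) holds for $g_i^j$ when $j$ is large.

Lemma 2 therefore applies to $\mu^j$ with the same $K$ and $s_0$, and with uniform constants. The top level has mass at least some $c>0$, and each set $\{g_i^j=s_j^*\}$ consists of at most $N$ intervals up to a null set. So there is an open box $R^j\subset K^n$ with $\pi^j(R^j)\ge c/N^n$ such that $g_i^j=s_j^*$ on its $i$-th side.

Pass to a further subsequence along which the endpoints of the sides converge, and let $R$ be the open box with the limiting endpoints. By weak convergence, the closed box with these endpoints has $\pi^\infty$-mass at least $c/N^n$. The marginals of $\pi^\infty$ are atomless, so $\pi^\infty(R)>0$. By Step 1, $\pi(R)>0$.

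At continuity points in the $i$-th side of $R$, we have $g_i=\lim_js_j^*\ge s^*$. By left-continuity, $g_i=s^*$ on the whole side, so $R\subset P$.

Choose a compact $R_0\subset R$ with $\pi(R_0)>0$. For large $j$ in the subsequence, every dyadic cube $Q$ of side $2^{-j}$ that meets $R_0$ satisfies $3Q\subset R\cap R^j$. One of them has positive mass, and so belongs to $\mathcal Q_j$. On this $3Q$, the function $\sum_i\phi_i^j(u_i)$ is affine. The integral in (A.8) then vanishes, and
$$V(\mu^j)\le V(\mu).$$

**Step 5: the assignment.** For this $j$, define
$$\hat\pi=\frac12\pi^j+\frac12\Big(\pi-\sum_Qt_Q^j\alpha_Q+\sum_Qt_Q^j\beta_Q\Big).$$
It is nonnegative because $\sum_Qt_Q^j\alpha_Q\le\pi/j$. The perturbations of the marginals cancel, so its marginals are $\mu$. Since $\alpha_Q$ and $\beta_Q$ have the same total loss,
$$\int\ell\,d\hat\pi=\tfrac12V(\mu^j)+\tfrac12V(\mu)\le V(\mu).$$
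Thus $\hat\pi$ is optimal. It dominates $\frac12\sum_Qt_Q^j\beta_Q$, whose continuous surface density is bounded away from zero on a nonempty relatively open subset of $H\cap P$. ∎

### A.7 Theorem 4

Almost surely $\ell=z\psi_n'(z)$, so the wage bill is
$$\sum_{i\le m}w_i(x_i)=\psi_n(z)-z\psi_n'(z).$$
Its distribution does not depend on the optimal assignment. This proves the first claim.

Mean log earnings are fixed by the marginals. The between-firm variance of log earnings is therefore a continuous affine function on the compact convex set of optimal assignments. Its range is a compact interval, and it suffices to show that it is not constant.

Take $\hat\pi$ from A.6. On a small piece of the open set found there, $w_i=c_i-\mathcal Cu_i$ for constants $c_i$. The wages $\omega_i=w_i(x_i)$, $i\le m$, are affine coordinates on this piece of $H$, and $u_n$ is an affine function of $\sum_i\omega_i$. In these coordinates, $\hat\pi$ dominates a positive multiple of Lebesgue measure on a ball. Shrink the ball so that $\omega_1\ne\omega_2$ on it.

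Let $\zeta\ge0$ be smooth, nonzero and compactly supported in the ball. Set
$$\mathcal L=\partial_1\partial_2(\partial_1-\partial_2),\qquad\nu=(\mathcal L\zeta)\,d\omega .$$
Integration by parts gives $\int h\,d\nu=-\int\zeta\,\mathcal Lh\,d\omega$ for smooth $h$. The operator $\mathcal L$ annihilates functions of a single $\omega_i$ and functions of $\sum_i\omega_i$, so all $n$ marginals of $\nu$ vanish. The loss is constant on the support of $\nu$. Hence $\hat\pi\pm\varepsilon\nu$ are optimal assignments for small $\varepsilon>0$. Finally,
$$\mathcal L\Big(\sum_{i\le m}\log\omega_i\Big)^2=\frac{2(\omega_1-\omega_2)}{\omega_1^2\omega_2^2}$$
has a strict constant sign on the ball. The two assignments therefore have different between-firm variances of log earnings. ∎

### A.8 Proposition 2

Let $W$ bound the variation of both log-type densities. At a regular level, (1) gives
$$(m^2-1)\sum p_i(l)\le\sum\big(p_i(r)-p_i(l)\big)\le nW .$$
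So every left endpoint satisfies $p_i(l)\le W/(m-1)$.

Fix $\varepsilon\in(0,1/2)$. Under either distribution, the covariance of $u_i$ with the indicator of a lower half-line of mass $q$ is negative, uniformly in $q\in[\varepsilon,1-\varepsilon]$. By integrability, there is an $\eta>0$ such that it remains negative when the half-line is altered on a set of mass at most $2\eta$. Choose a compact interval $J\subset(-\infty,0)$ of mass at least $1-\eta$ under both distributions.

For large $m$, no left endpoint lies in $J$. At each regular $s$, the set $\{g_i>s\}$ then agrees almost everywhere on $J$ with a lower half-line. It thus differs by mass at most $2\eta$ from the lower half-line of mass $q(s)=\gamma((s,\infty))$. If $q(s)\in[\varepsilon,1-\varepsilon]$, we obtain the contradiction
$$0\le\operatorname{Cov}\big(S,\mathbf 1_{S>s}\big)=\sum_i\operatorname{Cov}\big(u_i,\mathbf 1_{g_i(u_i)>s}\big)<0 .$$
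The monotone function $q$ therefore avoids $[\varepsilon,1-\varepsilon]$ on a dense set of levels. It must have a jump of size at least $1-2\varepsilon$. ∎

### A.9 Proposition 3

We verify optimality with truncated test functions of the kind used by Embrechts and Puccetti (2006).

Let $\underline u\le\bar u<0$ be continuous on $(0,\tau]$, with $\underline u$ increasing from $-\infty$ and $\bar u$ decreasing. Suppose $\sigma=\underline u+m\bar u$ is nondecreasing. Consider an assignment in which each team either has one member at $\underline u(t)$ and $m$ members at $\bar u(t)$ for some $t$, or lies in $[\underline u(\tau),\bar u(\tau)]^n$ and has $S=\sigma(\tau)$. We claim that it is optimal for its marginals.

Let $\chi_t$ be the projection onto $[\underline u(t),\bar u(t)]$. Every team satisfies
$$\sum_i\chi_t(u_i)\le\max\{S(u),\sigma(t)\}.$$
Indeed, the left side is at most $\sigma(t)$ if some $u_i\le\underline u(t)$, and at most $S(u)$ otherwise. Equality holds for the teams described above. The assignment thus minimizes $\mathbb E(S-s)^+$ for every $s\le\sigma(\tau)$, and trivially for larger $s$. The claim follows from $e^S=\int(S-s)^+e^s\,ds$.

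**Part 1.** Take $\tau=1$, $\bar u(t)=-t$ and $\underline u(t)=m\log t-1$. Draw $t$ uniformly, and choose the member at $\underline u(t)$ uniformly among the $n$ positions. The common density of log types is
$$p(u)=\frac{e^{(u+1)/m}}{nm}\ \text{ for }u<-1,\qquad p(u)=\frac mn\ \text{ for }-1\le u<0 .$$
It jumps by the factor $m^2$ at $-1$. The function $\sigma(t)=m\log t-mt-1$ is strictly increasing, so the assignment is optimal and its loss distribution has no atom. By Lemma 1, the same is true of every optimal assignment.

**Part 2.** For uniform distributions, the solution of BTZ (Section 3 and Appendix A.4) has the form above. It has $\underline u(t)=\log t$, $\bar u(t)=\log(1-mt)$, and measure $dt$ on each of the $n$ curves.

Replace $\sigma$ by a smooth nondecreasing $\tilde\sigma$ that agrees with it outside a compact subinterval of $(0,\tau)$ and is constant on infinitely many intervals, with distinct values. Replace $\underline u$ by $\tilde\sigma-m\bar u$, whose derivative is positive. The resulting assignment is optimal, and its common marginal density is smooth and positive on $[0,1]$. Its loss distribution has infinitely many atoms. By Theorem 1, the stable teams contain a relatively open piece of $\{\ell=c\}$ for each of these atoms $c$.

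On each piece, place a nonzero measure with a smooth compactly supported surface density, and symmetrize it over coordinates. The stable set is symmetric by dual uniqueness. Add these measures to the assignment, with weights decreasing fast enough that the marginal density remains smooth, and normalize. The result is concentrated on stable teams, so it is optimal for its own marginals. It has an $m$-dimensional part at infinitely many loss levels. Finitely many mixed sets miss one of these levels, and countermonotonic sets have zero surface measure. ∎
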